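# POLYNOMIAL CHAIN COUNTS CHARACTERIZE NESTED AFFINE LOOP PROGRAMS AMONG TRACES OF SUBQUADRATIC HEIGHT

Claude

*Autonomous unpublished manuscript*

**Summary :**

A LISP function on an ascending linear domain is described by its computational traces, a sequence of terms $t_0,t_1,\dots$ We count in $t_k$ the chains of nodes which carry prescribed symbols and lie below one another in prescribed arguments. Suppose that $t_k$ has height $o(k^2)$ and size $O(k^n)$, and split the large values of $k$ into finitely many arithmetic progressions. We prove that all the counts are polynomials in $k$ on the progressions of some such splitting if and only if, on those of some such splitting, the traces are produced by programs with affine loop bounds and nesting depth at most $n$. The traces are not assumed to be computable. The height condition cannot be weakened to $O(k^2)$. The main tool is a converse of the weighted Ehrhart theorem for sets of nearly linear diameter.

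## 1. INTRODUCTION

SUMMERS' method [14] turns input-output examples into traces, then looks for recurrence relations between them. JOUANNAUD and KODRATOFF [7] described by a program scheme the functions found by one step of their BMW matching algorithm (see also [9]). They ended by asking for an intuitive characterization of the functions found by any number of steps, and they expected these functions to resemble polynomials.

We make this resemblance an equivalence for traces of subquadratic height. One side is a scheme of nested linear recursions. The other side mentions no program: it says that certain numbers read off the examples are polynomials in the rank of the example. Their degrees give the least possible nesting depth. Once the progressions and the growth constants are given, a computable number of examples suffices to construct the program.

Our scheme is not literally the class of [7]. It contains the one-step programs of [7] which use the recursive call and a single accumulator once each. It is closed under nesting in side arguments, so it reaches every polynomial growth rate, and it allows arbitrary affine loop bounds. It does not contain the fragments of flat output lists of quadratic length. Section 3.5 discusses this limit.

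The characterizations of loop programs that we know, such as [1,13], start from some other finite device: a transducer, a formula or a morphism. Here the sequence is arbitrary. The closest work concerns the strongly polynomial sequences of graphs of DE LA HARPE and JAEGER [6]. GOODALL, NEŠETŘIL and OSSONA DE MENDEZ [4] conjectured that, under mild assumptions, these all come from a logical construction, and proved it for bounded degree. Our structures include the ancestor order, so their degree is unbounded.

Sums of polynomials over the dilates of a lattice polytope are polynomials in the dilation factor [8], and Presburger counting functions are piecewise quasi-polynomials [15]. Theorem 1 goes in the opposite direction. It is in the spirit of the theorems of HALL [5] and RUZSA [12] on pseudo-polynomials. Building a recurrence by Siegel's lemma and then extrapolating is a method of transcendence theory, used in that subject by PERELLI and ZANNIER [11]. The link between subword counts and multiple zeros at 1 comes from sequence reconstruction [10].

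## 2. METHODOLOGY

### 2.1. Notations and definitions

Let $\Sigma$ be a finite ranked alphabet. A *direction* is a pair $(f,i)$, where $f\in\Sigma$ and $1\le i\le\operatorname{arity}(f)$. Let $\Gamma$ be the set of directions.

**Definition :** The *address* of a node in a term is the word of $\Gamma^*$ followed from the root to that node. Its *path* is its address followed by its symbol. We write $L(t)$ for the set of paths of $t$, $|t|$ for their number, and $\operatorname{ht}(t)$ for their greatest length.

For words $w$ and $u$, let $\binom wu$ be the number of occurrences of $u$ as a scattered subword of $w$.

**Definition :** A *chain type* is a word $u\in\Gamma^*\Sigma$. Its *chain count* in $t$ is
$$N_u(t)=\sum_{w\in L(t)}\binom wu .$$

For instance, $N_{(f,2)g}(t)$ counts the pairs formed by a node $f$ and a node $g$ lying anywhere in its second argument.

A set or function is *Presburger* if it is first-order definable in $(\mathbb Z,+,<)$. By quantifier elimination, a Presburger set is a Boolean combination of linear inequalities and congruences. A Presburger function is affine, with rational coefficients, on each part of a finite Presburger partition of its domain.

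### 2.2. Computational traces

Let $F$ be given on an ascending linear domain $x_0,x_1,\dots$, with distinct atoms in each input. As in [7,14], replace each atom of $F(x_k)$ other than nil by the composition of car and cdr that extracts it from the input $x$. The result is the *fragment* $t_k$, a term over $\{\mathrm{cons},\mathrm{car},\mathrm{cdr},\mathrm{nil},x\}$. The fragments determine $F$ on the domain. Everything below holds over any $\Sigma$, and thus for traces written with other primitives too.

**Definition :** A sequence $(t_k)$ has *polynomial counts* if there are $k_0\ge0$ and $M\ge1$ such that, for every chain type $u$ and every $0\le\rho<M$, the map $k\mapsto N_u(t_{k_0+\rho+Mk})$ is a polynomial on $\mathbb N$.

Passing to one of these progressions amounts to taking another ascending linear domain, with a longer step.

**Example :** Let $x_k$ be a flat list of $k$ atoms, and let $F$ list its nonempty suffixes, so that $F((A\ B))=((A\ B)(B))$. Then $N_{\rm cons}(t_k)=k(k+3)/2$ and $N_{\rm cdr}(t_k)=(k^3-k)/3$.

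### 2.3. From moments to recurrence relations

For $P=\sum_x p(x)X^x\in\mathbb Z[X_1,\dots,X_m]$, let $\|P\|=\sum|p(x)|$ and let $\deg P$ be the total degree. For $\alpha\in\mathbb N^m$, the *moment of order $\alpha$* of $P$ is
$$\sum_x p(x)\prod_i\binom{x_i}{\alpha_i}.$$
It is the Taylor coefficient of order $\alpha$ at $\mathbf 1=(1,\dots,1)$. We write $|\alpha|=\sum\alpha_i$, and $\sigma$ for the shift, $(\sigma P)_k=P_{k+1}$.

We use four known results.

* **Siegel's lemma.** A homogeneous integer linear system with $r$ equations, $s\ge2r$ unknowns and coefficients bounded by $H\ge1$ has a nonzero integer solution bounded by $sH$.
* **ERDŐS and TURÁN [3].** A nonzero $Q\in\mathbb Z[X]$ vanishes at 1 to order at most $16\sqrt{\deg Q\cdot\log\|Q\|}$. This is their discrepancy bound for an arc shrinking to a point.
* **BOYD [2].** Suppose that $A$ is a nonzero integer polynomial in several variables and that $\log|A|$ has mean zero on the unit torus. Then $A$ is, up to sign, a monomial times a product of cyclotomic polynomials evaluated at nonconstant Laurent monomials.
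* **WOODS [15, Theorem 1.5].** A set $S\subseteq\mathbb N^d$ is Presburger if and only if $\sum_{s\in S}Y^s$ is a polynomial divided by a product of factors $1-Y^b$, with $b\in\mathbb N^d\setminus\{0\}$.

**Theorem 1 :** Let $P_k\in\mathbb Z[X_1,\dots,X_m]$ for $k\in\mathbb N$, and let $e,C\in\mathbb N$. Assume:

1. $\|P_k\|=O(k^e)$, and $\deg P_k=O(k^{1+\varepsilon})$ for every $\varepsilon>0$;
2. for every $\alpha$, the moment of order $\alpha$ of $P_k$ agrees with a polynomial in $k$ for $k\ge C(|\alpha|+1)$.

Then there are a finite set $V\subset\mathbb N^m$ and a polynomial $U$ such that
$$\sum_kP_kT^k=\frac{U(T,X)}{\prod_{v\in V}(1-TX^v)^{e+1}}. \tag{1}$$
If $\deg P_k\le\gamma k+O(1)$, one can take $|v|\le\gamma$ for all $v\in V$. If $C=0$, the operator $\prod_{v\in V}(\sigma-X^v)^{e+1}$ annihilates the sequence from $k=0$ on.

In particular, if $P_k=\sum_{x\in S_k}X^x$ for sets $S_k\subset\mathbb N^m$, then $\{(k,x):x\in S_k\}$ is Presburger, by WOODS' theorem.

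We first need a bound on orders of vanishing.

**Lemma 1 :** For $m\ge1$ and $0<\eta<1$ there is $\theta<1$ with the following property. For all large $d$, every nonzero $Q\in\mathbb Z[X_1,\dots,X_m]$ with $\deg Q\le d$ and $\log\|Q\|\le d^{1-\eta}$ vanishes at $\mathbf 1$ to order at most $d^\theta$.

**Proof :** The case $m=1$ is the ERDŐS–TURÁN bound. For $m>1$, view $Q$ as a polynomial in $X_1,\dots,X_{m-1}$ and apply that bound to one of its nonzero coefficients. We obtain $s\le16d^{1-\eta/2}$ such that the coefficient $Q'$ of $(X_m-1)^s$ in $Q$ is nonzero. Since $\|Q'\|\le d^s\|Q\|$, we have $\log\|Q'\|\le d^{1-\eta/3}$ for large $d$. The order of $Q$ is at most $s$ plus the order of $Q'$, and induction applies to $Q'$. ∎

**Proof of Theorem 1.**

*First step : there is a recurrence.* Take $\theta$ from Lemma 1 with $\eta=1/2$, and fix $\varepsilon>0$ with $(1+\varepsilon)\theta<1$. Let $N$ be large, $D=\lceil N^{1+\varepsilon}\rceil$ and $J=2^{m+1}N$. By assumption 1 with $\varepsilon/2$, we have $\deg P_k\le D$ for $k<N+J$.

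We look for $A_0,\dots,A_{J-1}\in\mathbb Z[X]$, of degree less than $D$ in each variable, such that
$$Q_k=\sum_{j<J}A_jP_{k+j}$$
is zero for $0\le k<N$. There are $JD^m=2N(2D)^m$ unknown coefficients and at most $N(2D)^m$ equations. Siegel's lemma gives a nonzero solution with $\sum\|A_j\|\le N^{O(1)}$. In this step, no implied constant depends on $N$.

Suppose that some $Q_k$ is nonzero, and take the least such $k$. Then $k\ge N$.

The moment of order $\beta$ of $P_l$ is $O(l^{e+2|\beta|})$, which bounds the degree of its polynomial. By Leibniz's rule, the moment of order $\alpha$ of $Q_l$ therefore agrees, for $l\ge C(|\alpha|+1)$, with a polynomial in $l$ of degree at most $e+2|\alpha|$. This moment is zero for $l<k$. Hence it is zero for $l=k$ as soon as
$$k-C(|\alpha|+1)>e+2|\alpha| .$$
So $Q_k$ vanishes at $\mathbf 1$ to order at least $(k-C-e)/(C+2)$.

On the other hand, $k\ge N$ gives $\deg Q_k=O(k^{1+\varepsilon})$ and $\|Q_k\|\le k^{O(1)}$. By Lemma 1 the order of vanishing is $O(k^{(1+\varepsilon)\theta})=o(k)$. For large $N$ this is a contradiction. Thus $Q_k=0$ for all $k\ge0$.

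*Second step : the characteristic roots are monomials up to roots of unity.* The series $\Phi=\sum P_kT^k$ is now rational over $\mathbb Q(X)$. Write it in lowest terms as $U_0/A$, with $A=\prod_\lambda(1-\lambda T)$.

We recall Fatou's argument that $A\in\mathbb Z[X][T]$. Take the absolute value attached to a prime element of $\mathbb Z[X]$, extended to a complete algebraically closed field. The series $\Phi$ converges for $|T|<1$, so a zero of $A$ in that disc would also be a zero of $U_0$. Hence every $\lambda$ has absolute value at most 1. This holds for every prime element, so the coefficients of $A$ lie in $\mathbb Z[X]$. So do those of $U_0=A\Phi$.

By Bézout's identity, $A(T,\xi)$ and $U_0(T,\xi)$ have no common zero when $\xi\in\mathbb C^m$ avoids the zeros of a certain nonzero polynomial. Call such $\xi$ *generic*. For generic $\xi$ on the unit torus, $P_k(\xi)=O(k^e)$, so $A(T,\xi)$ has no zero in $|T|<1$. Since $A(0,X)=1$, Jensen's formula shows that $\log|A|$ has mean zero on the torus.

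Apply BOYD's theorem. No cyclotomic factor is independent of $T$, again because $A(0,X)=1$. Each $\lambda$ therefore satisfies $\lambda^a=\zeta X^b$, with $a\ge1$, $b\in\mathbb Z^m$ and $\zeta$ a root of unity. As $\lambda$ is integral over $\mathbb Z[X]$, we have $b\in\mathbb N^m$. Consequently
$$\lambda=\omega X^v,\qquad \omega\text{ a root of unity},\quad v\in\mathbb Q_{\ge0}^m .$$

*Third step : $\omega=1$ and $v$ is integral.* Let $a$ be a common denominator of the vectors $v$. For large $k$,
$$P_k=\sum_{\omega,v}R_{\omega,v}(k)\,\omega^kX^{kv},$$
where each $R_{\omega,v}$ is a nonzero polynomial with coefficients in $\mathbb C(X_1^{1/a},\dots,X_m^{1/a})$.

Substitute $X_i=\exp(zy_i)$, where the real numbers $y_i$ are linearly independent over $\mathbb Q$. No nonzero numerator or denominator becomes zero, and the numbers $v\cdot y$ are distinct for distinct $v$. Expand both sides in Laurent series at $z=0$.

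On the left, each coefficient is a linear combination of moments, so it is eventually a polynomial in $k$. On the right, it has the form $\sum_\omega\omega^kq_\omega(k)$ with polynomials $q_\omega$. Hence $q_\omega=0$ for $\omega\ne1$. This holds for every Laurent coefficient, so for $\omega\neq1$ and all $k$,
$$\sum_vR_{\omega,v}(k)\exp(kz\,v\cdot y)=0 .$$
For a fixed small real $z\ne0$, the numbers $\exp(z\,v\cdot y)$ are distinct. All the $R_{\omega,v}$ would then vanish. So only $\omega=1$ occurs.

If a coordinate $v_i$ were not an integer, multiplying $X_i^{1/a}$ by a primitive $a$-th root of unity would fix $A$ and produce a root with $\omega\ne1$. Hence $v\in\mathbb N^m$.

For generic $\xi$ on the unit torus, $\Phi(T,\xi)=O((1-|T|)^{-e-1})$. Each root thus has multiplicity at most $e+1$, which proves (1).

If $\deg P_k\le\gamma k+O(1)$, take a generic $\xi$ with all $|\xi_i|=2$. Then $\Phi(T,\xi)$ converges for $|T|<2^{-\gamma}$ and has a pole at each $\xi^{-v}$. So $|v|\le\gamma$.

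Finally, let $C=0$ and apply $\prod(\sigma-X^v)^{e+1}$ to $(P_k)$. The resulting sequence is eventually zero, and each of its moments is a polynomial on all of $\mathbb N$. All its moments are therefore zero for every $k$, and so is the sequence. ∎

**Remark :** The recurrence of the first step holds from $k=0$. Its order is less than $J$, which can be computed from $m$, $e$, $C$ and the constants in assumption 1.

## 3. THE PROGRAM SCHEME AND ITS CHARACTERIZATION

### 3.1. The scheme

**Program scheme :** An *expression* has one of the forms
$$f(E_1,\dots,E_r)\qquad\text{or}\qquad\operatorname{loop}(i<\ell;\ G;\ E).$$
Here $f\in\Sigma$ has arity $r\ge0$, and $E,E_1,\dots,E_r$ are expressions. The *bound* $\ell$ is an affine function, with integer coefficients, of $k$ and of the enclosing counters. A *frame* $G$ is a symbol applied to arguments, one of which is a hole $\square$ or a frame, the others being expressions.

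The scope of the counter $i$ is $G$. The value of the loop is
$$G(0)[\,G(1)[\cdots G(\ell-1)[E]\cdots]\,].$$
In other words, it is $H(0)$ for the linear recursion

$$H(i)\leftarrow\text{ if } i=\ell\text{ then }E\text{ else }G(i)[H(i+1)].$$

A *program* is an expression whose only free variable is $k$, and in which every bound met during evaluation is nonnegative, for every $k\in\mathbb N$. Its *depth* is the greatest number of counters simultaneously in scope.

**Definition :** A sequence $(t_k)$ belongs to $\mathcal L_n$ if there are $k_0\ge0$, $M\ge1$ and programs $E_0,\dots,E_{M-1}$ of depth at most $n$ such that $t_{k_0+\rho+Mk}=E_\rho(k)$ for all $k\in\mathbb N$ and $0\le\rho<M$.

**Example :** The suffix function of section 2.2 has the depth 3 program $\operatorname{loop}(i<k;\ \mathrm{cons}(S,\square);\ \mathrm{nil})$, where
$$S=\operatorname{loop}\bigl(j<k-i;\ \mathrm{cons}(\mathrm{car}(\operatorname{loop}(l<i+j;\ \mathrm{cdr}(\square);\ x)),\square);\ \mathrm{nil}\bigr).$$

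**Example :** By [7, Lemma 1], the fragments of a one-step BMW program have the form
$$h[x,\dots h[\kappa^{k-1}x,\ f'_0[\kappa^kx,\ g(\kappa^{k-1}x,\dots g(x,\mathrm{nil})\dots)]]\dots],$$
where $\kappa$ is a composition of car and cdr. When $h$, $f'_0$ and $g$ each use their last argument once, this is a succession of two loops. Each $\kappa^jx$ is an inner loop.

**Theorem 2 :** Let $n\ge0$, and let $(t_k)$ be any sequence of terms over $\Sigma$. The following are equivalent.

* **(a)** $(t_k)\in\mathcal L_n$.
* **(b)** $(t_k)$ has polynomial counts, $|t_k|=O(k^n)$ and $\operatorname{ht}(t_k)=o(k^2)$.
* **(c)** $(t_k)$ has polynomial counts, and the polynomials giving $N_u$ have degree less than $n+|u|$, for every chain type $u$.

Thus, for polynomial counts and subquadratic height, the least nesting depth equals the growth degree of the traces.

### 3.2. First part of the proof : (a) ⇒ (b) ⇒ (c)

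**Lemma 2 :** The values of a program of depth $n$ have size $O(k^n)$ and height $O(k)$. All their chain counts are polynomials on $\mathbb N$.

**Proof :** All counters and bounds are $O(k)$, which gives the size and the height.

For an expression or frame $E$ and any word $u$, let $[u]_E$ be the sum of $\binom wu$ over the paths $w$ of its value, the hole being excluded. We show by induction that $[u]_E$ is given by a polynomial in the free variables whenever the bounds met are nonnegative. We use
$$\binom{zw}u=\sum_{u=u'u''}\binom z{u'}\binom w{u''}.$$
This identity settles the case of a symbol applied to arguments.

For $\operatorname{loop}(i<\ell;G;E)$, let $z$ be the address of the hole in $G$. It does not depend on the variables. The count is
$$\sum_{u=u'u''}\Bigl(\sum_{0\le i<\ell}\binom{z^i}{u'}[u'']_{G(i)}+\binom{z^\ell}{u'}[u'']_E\Bigr).$$
Grouping occurrences by the number of copies of $z$ that they meet shows that $\binom{z^i}{u'}$ is a polynomial in $i\in\mathbb N$. A sum of a polynomial over $0\le i<\ell$ is a polynomial in $\ell\ge0$. ∎

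So (a) implies (b). Now assume (b), and work on one progression. Put
$$S_r(k)=\sum_{|u|=r}N_u(t_k)=\sum_{w\in L(t_k)}\binom{|w|-1}{r-1}.$$
This is a polynomial, and $S_{r+1}\le\operatorname{ht}(t_k)\,S_r=o(k^2)S_r$. Degrees are integers, so $\deg S_{r+1}\le\deg S_r+1$. Since $\deg S_1\le n$ and $0\le N_u\le S_{|u|}$, we obtain (c).

### 3.3. Second part of the proof : (c) ⇒ (a)

It suffices to treat each progression separately. Indeed, the resulting progressions have a common refinement, and substituting $ak+b$ for $k$, with $a,b\in\mathbb N$, turns a program into a program. We therefore assume that all chain counts are polynomials on $\mathbb N$.

Write $L_k=L(t_k)$ and $\Omega=\Gamma\cup\Sigma$. Then $|L_k|=O(k^n)$. For every $u\in\Omega^*$, the number
$$[u]_k=\sum_{w\in L_k}\binom wu$$
is a polynomial on $\mathbb N$, since it is zero, a chain count, or $\sum_fN_{uf}(t_k)$.

**First step.** We pass from scattered letters to adjacent letters.

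**Lemma 3 :** There is an integer $c\ge1$ such that $\operatorname{ht}(t_k)\le c(k+1)$.

**Proof :** For every $r\ge2$ we have
$$\binom{\operatorname{ht}(t_k)-1}{r-1}\le S_r(k)=O(k^{n+r-1}).$$
So the height is $O(k^{1+\varepsilon})$ for every $\varepsilon>0$. The moment of order $\alpha$ of $P_k=\sum_{w\in L_k}X^{|w|}$ is $\sum_{|u|=\alpha}[u]_k$. Theorem 1 applies, and (1) gives $\deg P_k=O(k)$. ∎

The *window* at position $p$ of a word $w$ is the factor of length $\min(p,2c+1)$ which ends at $p$. Let $\hat w$ be the word obtained by replacing each letter by its window. It is a word over a finite alphabet. Give weight $|\hat u|$ to the quantity $\binom{\hat w}{\hat u}$.

**Lemma 4 :** Let $C=c(n+2c+1)$. If $\Psi(w)$ is a polynomial of total weight at most $r$ in the quantities $\binom{\hat w}{\hat u}$, then $\sum_{w\in L_k}\Psi(w)$ agrees with a polynomial for $k\ge C(r+1)$.

**Proof :** First fix $u=a_1\cdots a_s\in\Omega^*$ and $I\subseteq\{0,\dots,s\}$. Put
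$$P_k(X)=\sum_{w\in L_k}\ \sum_{w=z_0a_1z_1\cdots a_sz_s}X^{\sum_{i\in I}|z_i|}.$$
The moment of order $\alpha$ counts the ways to choose $\alpha$ further positions in the gaps $z_i$, $i\in I$. It is a finite sum of numbers $[u']_k$, hence a polynomial on $\mathbb N$. Moreover $\|P_k\|=O(k^{n+s})$ and $\deg P_k\le c(k+1)$.

By Theorem 1, the operator $\prod_{v=0}^c(\sigma-X^v)^{n+s+1}$ annihilates $(P_k)$ from $k=0$ on. Setting $X=0$ gives
$$\sigma^{c(n+s+1)}(\sigma-1)^{n+s+1}P_k(0)=0 .$$
Now $P_k(0)$ counts the occurrences of $u$ in which the gaps indexed by $I$ are empty. This count is therefore a polynomial for $k\ge c(n+s+1)$.

Next consider the occurrences $p_1<\dots<p_r$ of a word $\hat u$ in $\hat w$. Classify them by recording each difference $p_{i+1}-p_i$ that is at most $2c$. Windows at a greater distance are disjoint, and the gap between them is arbitrary. In each nonempty class, the union of the windows spells a fixed word of length $s\le(2c+1)r$, with certain gaps required to be empty. A window shorter than $2c+1$ requires the initial gap to be empty. Each class thus has a count of the kind just treated, and $c(n+s+1)\le C(r+1)$.

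Finally, classify pairs of occurrences by their union. This expresses $\binom{\hat w}{\hat u}\binom{\hat w}{\hat u'}$ as a linear combination of quantities of weight at most $|\hat u|+|\hat u'|$, with coefficients independent of $w$. The lemma follows. ∎

**Second step.** We describe the paths in Presburger arithmetic.

**Definition :** A position is *forced* if its window has length $2c+1$ and has a period at most $c$. Otherwise it is *free*.

The letter at a forced position is determined by the $2c$ preceding letters. Indeed, suppose that $|z|=2c$ and that $za$ and $zb$ have periods $\pi,\pi'\le c$. Then
$$a=z_{2c+1-\pi}=z_{2c+1-\pi-\pi'}=z_{2c+1-\pi'}=b .$$

A word is therefore determined by its *code* $(\bar a;x_0,\dots,x_j)$. Here $\bar a=a_1\cdots a_j$ lists the letters at the free positions. The $x_i$ are the numbers of forced positions before, between and after them.

**Lemma 5 :** There is $B$ such that every word of every $L_k$ has at most $B$ free positions.

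**Proof :** Let $z$ be a word of length $2c+1$ with no period at most $c$. Let $D_z(w)$ be its number of occurrences as a factor of $w$. Two occurrences are at distance at least $c+1$, so for $w\in L_k$,
$$D_z(w)\le\frac{c}{c+1}(k+1).$$
Put $P_k=\sum_{w\in L_k}X^{D_z(w)}$. Its moment of order $\alpha$ is $\sum_w\binom{\hat w}{z^\alpha}$, where $z$ is read as a single letter. By Lemma 4, Theorem 1 applies, with $\gamma=c/(c+1)<1$.

Hence $V\subseteq\{0\}$, and (1) shows that $\deg P_k$ is bounded. So $D_z$ is bounded. The number of free positions is at most $2c+\sum_zD_z(w)$. ∎

**Lemma 6 :** For each $\bar a$ of length $j\le B$, the following set is Presburger:
$$K_{\bar a}=\{(k,x)\ :\ \text{some word of }L_k\text{ has code }(\bar a;x)\}.$$

**Proof :** Put $P_k=\sum_{(k,x)\in K_{\bar a}}X^x$. Since codes determine words, its moment of order $\alpha$ is
$$\sum_{w\in L_k}\mathbf 1[D(w)=j]\sum_{\hat u}\binom{\hat w}{\hat u}.$$
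Here $D(w)$ is the number of free positions. The word $\hat u$ ranges over the words made of $\alpha_0$ forced windows, a free window ending in $a_1$, then $\alpha_1$ forced windows, and so on.

The number $D(w)$ is a sum of quantities of weight 1, and it lies in $\{0,\dots,B\}$. The indicator is therefore a polynomial in $D(w)$ of degree at most $B$. The summand has weight at most $|\alpha|+2B$. By Lemma 4, Theorem 1 applies with the constant $C(2B+1)$. We conclude by WOODS' theorem. ∎

Let $S$ be a Presburger set of tuples $s$ of natural numbers, whose first coordinate is called $k$. A family of words $w(s)$, $s\in S$, is *Presburger* if its length is a Presburger function of $s$ and, for each letter $a$, the relation "the $p$-th letter of $w(s)$ is $a$" is Presburger in $(s,p)$.

For such a family, "$p$ is free in $w(s)$" and "$w(s)$ has code $(\bar a;x)$" are Presburger. By Lemmas 5 and 6, so is the condition $w(s)\in L_k$.

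**Third step.** We extract a program.

**Lemma 7 :** Let $\ell:S\to\mathbb N$ be Presburger. Colour the pairs $(s,i)$ with $0\le i<\ell(s)$ by finitely many Presburger classes. Then there are $M\ge1$ and a finite Presburger partition of $S$ with the following property.

On each part there are integer-valued affine functions $0=b_0\le b_1\le\dots\le b_q=\ell$, with rational coefficients, such that each interval $[b_{j-1},b_j)$ is of one of two kinds:

* it has length 1, and its colour does not depend on $s$;
* its length is a multiple of $M$, and the colour of $(s,b_{j-1}(s)+i)$ depends only on $i$ modulo $M$.

**Proof :** The colour is determined by finitely many linear inequalities, and by the residues of $s$ and $i$ modulo some $M$. Each inequality involving $i$ changes its truth value at an integer which is a Presburger function of $s$.

Partition $S$ so that these break points and $\ell$ are affine on each part. Refine the partition so that the following are constant on each part: the relative order of $0$, $\ell$ and the break points; their residues and those of $s$; the truth values of the inequalities not involving $i$.

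Cut $[0,\ell)$ at the break points. From each interval, split off its length modulo $M$ as intervals of length 1. ∎

A *rational expression* is defined like an expression, except that its bounds may have rational coefficients. They must take values in $\mathbb N$ whenever they are met.

**Lemma 8 :** Let $w(s)$ be a Presburger family such that $w(s)$ is an address in $t_k$ for each $s\in S$. On each part of a finite Presburger partition of $S$, the subterm of $t_k$ at $w(s)$ is the value of a rational expression in $s$.

**Proof :** We use downward induction on a number $j$ such that every $w(s)$ has at least $j$ free positions. For $j>B$ the set $S$ is empty, by Lemma 5.

After partitioning $S$, we may assume that the last $2c$ letters of $w(s)$ are constant, or that $w(s)$ is a constant shorter word.

Suppose that these $2c$ letters exist and have a period $\pi\le c$. Continue them with period $\pi$ by directions $d_0d_1d_2\cdots$, and put $w(s,i)=w(s)d_0\cdots d_{i-1}$. Appending $d_i$ to $w(s,i)$ creates a forced position, and appending any other letter creates a free one. Let $\ell(s)$ be the greatest $i$ such that $w(s,i)$ is an address in $t_k$. By the second step, $\ell$ is Presburger.

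In the remaining cases, appending any letter to $w(s)$ creates a free position. We then put $\ell=0$ and $w(s,0)=w(s)$.

For $i<\ell(s)$, write $d_i=(f,r)$. The node at $w(s,i)$ carries $f$, and its $r$-th argument is at $w(s,i+1)$. Its other arguments have addresses with at least $j+1$ free positions. Apply the induction hypothesis to these addresses, with parameter $(s,i)$. We obtain a finite Presburger colouring of the pairs $(s,i)$ such that, on each colour, this node and its other arguments are given by one fixed frame.

The symbol at $w(s,\ell(s))$ is a Presburger function of $s$. All the arguments of that node have addresses with at least $j+1$ free positions. By induction, the subterm there is given by a rational expression $E$ on each part of a finite partition.

Now apply Lemma 7, and take a common refinement of the two partitions of $S$. An interval of length 1 contributes its frame, with $b_{h-1}(s)$ substituted for $i$. Any other interval $[b_{h-1},b_h)$ that is not always empty contributes a loop with a new counter $i'$ and bound $(b_h-b_{h-1})/M$. The frame of this loop is the composition of the $M$ frames for
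$$i=b_{h-1}(s)+Mi'+\rho,\qquad\rho=0,\dots,M-1 .$$
Composing these contributions in order, and ending with $E$, gives the required expression. ∎

Take $S=\mathbb N$ and $w$ empty. Presburger subsets of $\mathbb N$ are ultimately periodic. So there are $k_0$ and $M$ such that each sequence $k\mapsto t_{k_0+\rho+Mk}$ is given on $\mathbb N$ by a rational expression. It remains to control its coefficients and its depth.

**Lemma 9 :** A rational expression in $k\in\mathbb N$ whose values have size $O(k^n)$ is equivalent to a program of depth at most $n$.

**Proof :** Call a subset of $\mathbb Z^{j+1}$ *thick* if it contains all the lattice points of some nonempty open cone, apart from finitely many. We process the expression from the outside in. We maintain the property that each subexpression is evaluated on a thick set of tuples $(k,i_1,\dots,i_j)$. This holds at the root.

Consider a loop evaluated on a thick set, with cone $K$. Its bound $\ell$ is integer-valued on large cubes of lattice points, so it has integer coefficients.

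If $\ell$ is constant, unroll the loop and process the copies of its frame. These have smaller depth, so the process terminates.

Otherwise the linear part $\ell'$ of $\ell$ is nonzero. It is nonnegative on $K$, hence positive there because $K$ is open. Take $s_0\in K$. All the far enough lattice points $(s,i)$ of a narrow cone around $(s_0,\ell'(s_0)/2)$ satisfy $s\in K$ and $0\le i<\ell(s)$. So the frame is evaluated on a thick set.

The result is a program. If its depth is $j\ge1$, some frame is evaluated on a thick subset of $\mathbb Z^{j+1}$. For large $k$ it is then evaluated at least $\delta k^j$ times, for some $\delta>0$. Each evaluation creates a node, so $j\le n$. ∎

This completes the proof of Theorem 2.

### 3.4. Consequences

**Corollary 1 :** Let $w_k$ be words over a finite alphabet, of length $O(k)$. Suppose that $\binom{w_k}u$ is a polynomial on $\mathbb N$ for every $u$. Then there are $k_0$ and $M$ such that, for each $0\le\rho<M$,
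$$w_{k_0+\rho+Mk}=s_0u_1^ks_1\cdots u_q^ks_q\qquad(k\in\mathbb N),$$
where the words $s_i,u_i$ depend only on $\rho$.

**Proof :** Read the words as unary terms with an end marker, and apply Theorem 2 with $n=1$. The bounds of a depth 1 program are $ak+b$ with $a,b\in\mathbb N$. ∎

The next corollary bounds the number of examples, with no assumption on the size of a program.

**Corollary 2 :** From $\Sigma$ and integers $c\ge1$, $n\ge0$, one can compute a number $K$ with the following property. Suppose that all chain counts of $(t_k)$ are polynomials on $\mathbb N$, that $\operatorname{ht}(t_k)\le c(k+1)$, and that $|t_k|\le c(k+1)^n$. Then $t_0,\dots,t_K$ determine the sequence among all such sequences. An algorithm constructs from them $k_0$, $M$, programs of depth at most $n$, and the terms of rank less than $k_0$.

**Proof :** By the remark after Theorem 1, the sequence $(P_k)$ of Lemma 5 satisfies, from $k=0$, a recurrence of order less than a computable $J$. So does $Q=(\sigma-1)^{n+1}P$, which is eventually zero. The minimal polynomial of $Q$ is thus a power of $\sigma$ of degree less than $J$, and $Q_k=0$ for $k\ge J$.

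Each $P_k$ with $k\ge J$ is then a linear combination of $P_J,\dots,P_{J+n}$. Hence $D_z\le c(J+n+1)$, and $B$ is computable.

The sequences of Lemma 6 therefore satisfy, from $k=0$, recurrences over $\mathbb Q(X)$ of order less than a computable $J'$. Their first $2J'$ terms determine their generating functions by linear algebra, so $K=2J'$ suffices.

Generating functions of Presburger sets are computable [15]. A formula for each $K_{\bar a}$ can thus be found by enumeration and comparison. The third step of section 3.3 is constructive. ∎

### 3.5. The restrictions

*The height bound is sharp.* The unary terms with $k^2$ copies of one symbol have polynomial counts and quadratic height. By Lemma 2 they belong to no $\mathcal L_n$.

Such flat outputs can be traced with a binary concatenation symbol, and Theorem 2 applies to traces over that larger alphabet. However, these traces are no longer determined by the examples. Nor does concatenation account for every sequence with polynomial counts. Consider
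$$w_k=b\prod_{i=0}^k\bigl(a^{(i^2-k)^2}b\bigr).$$
Its subword counts are polynomials, by the summation used in Lemma 2. It contains the factor $bb$ exactly when $k$ is a square. For a program over letters and concatenation, the order of the output positions is Presburger in $k$ and the counters. The set of $k$ for which $bb$ occurs is then ultimately periodic.

*The starting rank must not depend on the chain type.* Take a list of length $2k$ whose entries, numbered from 0, are alternately the constants $a$ and $b$. For $3^r\le2k$, exchange $a$ and $b$ at the positions in the set $I_r$ of sums of distinct powers $3^i$, $i<r$. We have
$$\sum_{j\in I_r}(-1)^jX^j=\prod_{i<r}(1-X^{3^i}),$$
which vanishes at 1 to order $r$. The contribution of entry $j$ to a chain count of length at most $r$ is a polynomial in $j$ of degree less than $r$. These counts are therefore unchanged.

Letting $r=r(k)$ tend to infinity in all possible ways gives uncountably many sequences of linear height in which each chain count is eventually a polynomial. The classes $\mathcal L_n$ are countable.

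## 4. CONCLUSION

For traces of subquadratic height, the analogy with polynomials suggested in [7] is exact, up to passing to arithmetic progressions. Polynomial chain counts force recurrence relations to exist. These relations yield a program with affine loop bounds, whose least nesting depth is the growth degree of the traces.

Two questions remain. We have not characterized the sequences with polynomial counts and greater height. These include flat lists of superlinear length, and section 3.5 shows that affine bounds are not enough to describe them all. Also, the number of examples in Corollary 2 depends on the constant $c$ as well as on the degree $n$, and we have made no attempt to optimize it.
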